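# Secret Sharing and Symmetric Private Information Retrieval against a Dishonest User with General Access Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Hayashi related non-perfect secret sharing (NSS) to $n$-server symmetric private information retrieval (SPIR) with arbitrary response and collusion patterns, assuming that the user forms its queries honestly. We extend the relation to a user who sends arbitrary simultaneous queries and must still learn at most one file.

In one round, the relevant NSS protocols are those in which two sets of shares that leak information never intersect in a colluding set. With more than $3^n$ files, every perfectly secure SPIR protocol gives such an NSS protocol of the same rate. Conversely, every linear NSS protocol of this kind gives a perfectly secure SPIR protocol at $2/3$ of its rate, and the constant $2/3$ is optimal. For nonlinear NSS we approach the fraction $2/(3p)$, where $p$ is the number of maximal colluding sets.

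With one additional short exchange and vanishing leakage, the SPIR capacity equals the capacity of unrestricted NSS, nonlinear protocols included, provided that no two authorized sets intersect in a colluding set. This proviso is necessary.

## I. Introduction

### A. Secret Sharing and Retrieval by a Dishonest User

In SPIR, a user retrieves one of $f$ files replicated on $n$ servers. Any set of servers in a collection $\mathfrak A$ suffices for retrieval, no set in a collection $\mathfrak B$ learns the index, and the other files stay hidden from the user. Song and Hayashi [1] converted every such protocol into an NSS protocol with access structure $(\mathfrak A,\mathfrak B)$, and every linear NSS protocol into an SPIR protocol. Both conversions keep the rate.

Their server secrecy covers only the prescribed queries, as is usual in the study of SPIR capacity [3]–[5]. In their protocol, a user who adds the selection matrices of two files receives the sum of those files. The original definition of SPIR by Gertner, Ishai, Kushilevitz and Malkin [2] excludes this: whatever the user sends, it learns at most one file. The paper [2] achieves this by conditional disclosure of secrets, and [6] recently reduced the total communication for two servers and one-bit files.

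The closest other work is on distributed oblivious transfer, introduced by Naor and Pinkas [7]. The papers [8]–[11] give one- and two-round protocols, attacks and impossibility results, including results for general access structures. In that model the files are also hidden from the servers, and the receiver is typically limited in which servers it may contact. Linear secret sharing also yields actively secure oblivious transfer combiners [12]. To our knowledge, these works do not relate the optimal download rate against a dishonest user to the optimal NSS rate for general $(\mathfrak A,\mathfrak B)$.

### B. Main Results

Throughout, answers have fixed length, the servers follow the protocol, and the user's messages in each round are sent simultaneously.

We call a collection $\mathfrak C$ of forbidden sets *$\mathfrak B$-exclusive* if it contains at least one of any two sets whose intersection is in $\mathfrak B$. Let $E$ be the best NSS rate for $(\mathfrak A,\mathfrak C)$ over such collections. Let $C_1$ be the one-round SPIR capacity with perfect security against a dishonest user. Our main result is that, for every access structure and $f>3^n$,

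$$\tfrac23E^{\rm lin}\le C_1^{\rm lin}\le E^{\rm lin},\qquad \tfrac{2}{3p}E\le C_1\le E.$$

Here $p$ is the number of maximal sets of $\mathfrak B$, and "lin" restricts to linear protocols. Unlike [1], we let the coefficients of the servers' randomness depend on the query. The lower bounds hold for every $f\ge2$. The constant $2/3$ cannot be raised, even by nonlinear SPIR protocols.

The second result concerns a *handshake*, an exchange independent of the files that precedes the answers. If no two sets of $\mathfrak A$ intersect in a set of $\mathfrak B$, then the capacity with a handshake and vanishing leakage equals the NSS capacity of $(\mathfrak A,\mathfrak B)$. Otherwise no secure protocol exists.

Table I summarizes the conversions.

**Table I. Conversions between NSS and SPIR**

| User and interaction | Forbidden sets of the NSS | SPIR to NSS | NSS to SPIR |
|---|---|---|---|
| Honest, one round [1] | $\mathfrak B$ | same rate | same rate, linear NSS |
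| Dishonest, one round | $\mathfrak B$-exclusive | same rate, $f>3^n$ | $2/3$ of the rate, linear NSS |
| Dishonest, handshake (when feasible) | $\mathfrak B$ | no loss | same rate in the limit, any NSS |

The exclusive condition can be expensive. For some response patterns with non-colluding servers, rate $1/n$ is achievable with an honest user or a handshake, while $0<C_1^{\rm lin}\le n^{-\Omega(\log n)}$ for $f>3^n$.

### C. Basic Idea in Equivalence

User secrecy lets the user find honest queries for two files that agree on a colluding set. It can send the first to a set $X$ and the second to a set $X'$ whenever $X\cap X'\in\mathfrak B$. Thus $X$ and $X'$ cannot both leak. Splicing of this kind is familiar from distributed oblivious transfer. We average over the files to turn it into a property of a single NSS protocol.

For the other direction, the query consists of $p$ values, each replicated outside one maximal colluding set [13], [14]. Every possible value has its own independent sharing. By exclusiveness, at most one sharing can be opened in each of the $p$ positions, so the user obtains a single sum.

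It remains to make every sum harmless. Masking files against linear combinations goes back to Brassard and Crépeau [15] and to [7]. We use many masked copies of each file, with constraints that forbid combinations of exactly two copies. Masks filling one third of each copy then suffice.

Our lossless variant uses pairwise consistency of views, as in [16]. The optimality proof follows noise along a path, as Li and Sun [17] do for conditional disclosure. The handshake combines conditional disclosure [2] with randomly permuted tables, a device known from [18].

### D. Organization

Section II contains the definitions and Section III the theorems. Sections IV–VI prove the conversions. Section VII treats examples, and Section VIII concludes. The Appendix proves the bound behind the optimality of $2/3$.

*Notations.* We write $[n]=\{1,\dots,n\}$ and $S_X=(S_j)_{j\in X}$. The files other than $M_k$ are denoted by $M_{-k}$, and $\delta_a$ is the unit vector at coordinate $a$. All alphabets and fields are finite.

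## II. Formal Definition of NSS and SPIR

An *access structure* is a pair of disjoint nonempty collections $\mathfrak A,\mathfrak B\subset2^{[n]}$, closed under supersets and subsets respectively. Let $B_1,\dots,B_p$ be the maximal sets of $\mathfrak B$, and put $\mathfrak B^{(2)}=\{B\cup B':B,B'\in\mathfrak B\}$.

### A. Formal definition of SPIR

The files $M=(M_1,\dots,M_f)$, $f\ge2$, are independent and uniform on a set $\mathcal M$ of size $m\ge2$. The servers share an independent uniform seed $U$, unknown to the user.

From its index $k$ and private coins, the user forms queries $Q_j\in\mathcal Q_j$. On a query $q_j$, server $j$ returns $g_j(q_j,M,U)\in\mathcal D_j$. It treats a message outside $\mathcal Q_j$ as a fixed element of $\mathcal Q_j$. We write $D(q)$ for the answers to $q=(q_1,\dots,q_n)$. A tuple $q$ is *honest for $k$* if it has positive probability when the index is $k$.

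**Definition 1 (CSSPIR [1]).** The protocol is a *completely secure SPIR* (CSSPIR) protocol for $(\mathfrak A,\mathfrak B)$ if the following hold.

- **Correctness:** if $q$ is honest for $k$ and $A\in\mathfrak A$, then $D_A(q)$ determines $M_k$.
- **Server secrecy:** if $q$ is honest for $k$, then $D(q)$ is independent of $M_{-k}$.
- **User secrecy:** for $B\in\mathfrak B$, the distribution of $Q_B$ does not depend on $k$.

Its rate is $\log m/\sum_j\log|\mathcal D_j|$. It is *linear* over a field $\mathbb F$ if $g_j(q_j,\cdot,\cdot)$ is $\mathbb F$-linear in $(M,U)$ for all $j$ and $q_j$.

**Definition 2 (Strong SPIR).** The *leakage to a dishonest user* is

$$\beta^*=\max_{q\in\mathcal Q_1\times\dots\times\mathcal Q_n}\ \min_{\kappa\in[f]}I(M_{-\kappa};D(q)\mid M_\kappa).$$

A CSSPIR protocol is *strong* if $\beta^*=0$. Equivalently, for each $q$, the distribution of $D(q)$ given $M$ depends on at most one file.

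Let $C_1$ be the supremum of the rates of strong protocols, and $C_1^{\rm lin}$ the supremum over strong linear protocols over all fields. An empty supremum is $0$. One query can serve many blocks of the files with independent seeds, so the upload is negligible for long files.

**Definition 3 (Handshake).** A handshake for a CSSPIR protocol uses a second seed $U'$, independent of $(M,U)$, and tokens $\tau_j=\tau_j(U')$.

1. On the query $q_j$, server $j$ returns a hint $h_j(q_j,U')$.
2. The user sends a token to each server. Server $j$ returns $D_j(q)$ if it receives $\tau_j$, and is silent otherwise.

For honest $q$ and $A\in\mathfrak A$, the hints from $A$ must determine $\tau_A$.

Honest tokens depend only on $U'$, so user secrecy is preserved. The rate now counts both hints and answers. In $\beta^*$, we replace $D(q)$ by the user's whole view, and also maximize over the functions that compute tokens from hints. Let $C_{\rm hs}$ be the supremum of the limiting rates of sequences of such protocols with $\beta^*\to0$.

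### B. Formal definition of NSS

**Definition 4 (NSS).** An NSS protocol maps a uniform secret $L\in\mathcal M$ and an independent uniform seed $U$ to shares $S_j=\varphi_j(L,U)\in\mathcal S_j$. It is an $(\mathfrak A,\mathfrak C)$-NSS protocol *with leakage $\varepsilon$* if $S_A$ determines $L$ for all $A\in\mathfrak A$ and $I(L;S_X)\le\varepsilon$ for all $X\in\mathfrak C$. For $\varepsilon=0$ it is *completely secure* (CSNSS).

The rate is $\log m/\sum_j\log|\mathcal S_j|$, and the protocol is *linear* if $\varphi$ is. The supremum of CSNSS rates is $C_{\rm NSS}(\mathfrak A,\mathfrak C)$, or $C^{\rm lin}_{\rm NSS}(\mathfrak A,\mathfrak C)$ for linear protocols.

For $B\in\mathfrak C$, a CSNSS protocol can be *pinned on $B$*. We fix a possible value of $S_B$ and draw the shares conditioned on it. The number of seeds giving this value is the same for all secrets, so a uniform seed suffices. In the linear case we fix $S_B=0$. The space $\{(\ell,u):\varphi_B(\ell,u)=0\}$ projects onto the secret space, so the pinned protocol is again linear.

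**Definition 5 (Exclusive collection).** Given $\mathfrak A$, a collection $\mathfrak C$ is *$\mathfrak B$-exclusive* if $(\mathfrak A,\mathfrak C)$ is an access structure and

$$X\cap X'\in\mathfrak B\quad\Longrightarrow\quad X\in\mathfrak C\ \text{ or }\ X'\in\mathfrak C.$$

Let $E$ and $E^{\rm lin}$ be the suprema of $C_{\rm NSS}(\mathfrak A,\mathfrak C)$ and $C^{\rm lin}_{\rm NSS}(\mathfrak A,\mathfrak C)$ over these collections.

Taking $X=X'$ shows that $\mathfrak B\subset\mathfrak C$. An exclusive collection exists if and only if

$$A\cap A'\notin\mathfrak B\qquad\text{for all }A,A'\in\mathfrak A.\tag{1}$$

Indeed, (1) is necessary, and under (1) we may take $\mathfrak C=2^{[n]}\setminus\mathfrak A$.

## III. Main Results

### A. Conversion from strong SPIR to NSS

**Theorem 1.** Let $f>3^n$. Suppose that a CSSPIR protocol for $(\mathfrak A,\mathfrak B)$ has $\beta^*\le\varepsilon<\log m$. Then, for some $\mathfrak B$-exclusive $\mathfrak C$, there is an $(\mathfrak A,\mathfrak C)$-NSS protocol with leakage $\varepsilon$, secret alphabet $\mathcal M$ and share alphabets $\mathcal D_j$. It is linear if the SPIR protocol is linear.

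The proof is in Section IV.

### B. Conversion from NSS to strong SPIR

**Theorem 2.** Let $\mathfrak C$ be $\mathfrak B$-exclusive, let $\Sigma$ be an $(\mathfrak A,\mathfrak C)$-CSNSS protocol of rate $R$, and let $f\ge2$. The following strong SPIR protocols for $(\mathfrak A,\mathfrak B)$ exist.

- **(a)** If $\Sigma$ is linear over $\mathbb F$, there is a linear protocol of rate $2R/3$ over an extension of $\mathbb F$.
- **(b)** If $\Sigma$ is linear over $\mathbb F$ and $\mathfrak C$ is $\mathfrak B^{(2)}$-exclusive, there is a linear protocol of rate $R$ over $\mathbb F$.
- **(c)** For arbitrary $\Sigma$ and every $R'<2R/(3p)$, there is a protocol of rate at least $R'$.

The proof is in Section V. The next bound holds for linear and nonlinear protocols, and Section VII-A uses it to show that (a) is optimal.

**Theorem 3.** Let $f\ge3$, and let $B,B'\in\mathfrak B$ satisfy $B\cup B'\in\mathfrak A$. Every CSSPIR protocol satisfies

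$$\sum_{j\in B\triangle B'}\log|\mathcal D_j|\ \ge\ 3\log m-\beta^*.$$

### C. Equivalence in one round

Theorems 1 and 2 give the following.

**Corollary 1.** For every access structure and $f>3^n$,

$$\tfrac23E^{\rm lin}\le C_1^{\rm lin}\le E^{\rm lin},\qquad \tfrac2{3p}E\le C_1\le E.$$

The loss in the linear case comes entirely from excluding linear combinations of files. Call a linear CSSPIR protocol *confining* if, for each $q$, there is $y\in\mathbb F^f$ such that the distribution of $D(q)$ given $M$ depends only on $\sum_k y_kM_k$.

**Corollary 2.** Let $f>3^n$. A confining protocol of rate $R$ over $\mathbb F$ exists if and only if a linear $(\mathfrak A,\mathfrak C)$-CSNSS protocol of rate $R$ over $\mathbb F$ exists for some $\mathfrak B$-exclusive $\mathfrak C$.

This is proved at the end of Section V.

### D. Equivalence with a handshake

**Theorem 4.** Let $f\ge2$. If (1) holds, every $(\mathfrak A,\mathfrak B)$-CSNSS protocol of rate $R$ gives SPIR protocols with a handshake whose rates tend to $R$ and for which $\beta^*\to0$. Moreover,

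$$C_{\rm hs}=C_{\rm NSS}(\mathfrak A,\mathfrak B).$$

If (1) fails, every CSSPIR protocol, with or without a handshake, has $\beta^*\ge\log m$.

The proof is in Section VI.

## IV. Proof of Conversion from Strong SPIR to NSS

The first lemma is essentially the completely secure case of the conversion in [1].

**Lemma 1.** In a CSSPIR protocol, let $q$ be honest for $k$ and let $B\in\mathfrak B$.

1. For every $k'$, some $q'$ honest for $k'$ satisfies $q'_B=q_B$.
2. The distribution of $D(q)$ given $M$ depends only on $M_k$.
3. $D_B(q)$ is independent of $M$.

*Proof.* Item 1 follows from user secrecy. Since $D(q)$ determines $M_k$,

$$I(M_{-k};D(q)\mid M_k)\le I(M_{-k};D(q),M_k)=I(M_{-k};D(q))=0,$$

which is item 2. By items 1 and 2, the distribution of $D_B(q)$ given $M$ is a function of $M_k$ alone, and also of $M_{k'}$ alone for $k'\ne k$. Hence it is constant. ∎

Put $L=M_k$, fix the other files (to zero in the linear case), and use $D(q)$ as shares. Call this NSS protocol $\Sigma_q$. By item 2, its secret and shares are distributed as $(M_k,D(q))$. In particular, it is an $(\mathfrak A,\mathfrak B)$-CSNSS protocol. Its leakage to a set $X$ is

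$$\ell_q(X)=I(M_k;D_X(q)).$$

**Lemma 2.** Let $\beta^*\le\varepsilon$. If $q$ and $q'$ are honest for different indices and agree on $X\cap X'$, then $\min\{\ell_q(X),\ell_{q'}(X')\}\le\varepsilon$.

*Proof.* Choose $q''$ equal to $q$ on $X$ and to $q'$ on $X'$. Let $\kappa$ attain the minimum in Definition 2 for $q''$. One of the two indices, say the index $k$ of $q$, differs from $\kappa$. Since the files are independent,

$$\ell_q(X)\le I(M_{-\kappa};D(q''))\le I(M_{-\kappa};D(q'')\mid M_\kappa)\le\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Consider the ordered pairs $(X,X')$ with $X\cup X'=[n]$ and $X\cap X'\in\mathfrak B$. There are at most $3^n$ of them. Call an honest tuple $q$ *bad* for such a pair if $\ell_q(X)>\varepsilon$ and $\ell_q(X')>\varepsilon$.

Fix a pair and put $B=X\cap X'$. Let $\mathcal G_k$ be the set of restrictions $q_B$ of the bad tuples that are honest for $k$. By Lemma 2, the sets $\mathcal G_1,\dots,\mathcal G_f$ are disjoint. The distribution of $Q_B$ is the same for all indices, so

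$$\sum_{k=1}^f\Pr[Q\text{ is bad for }(X,X')\mid k]\le\sum_{k=1}^f\Pr[Q_B\in\mathcal G_k]\le1.$$

Summing over the pairs gives at most $3^n<f$. Thus, for some $k$, the probability of being bad for some pair is less than $1$. Choose an honest $q$ that is bad for no pair, and put

$$\mathfrak C=\{X:\ell_q(X)\le\varepsilon\}.$$

This collection contains $\emptyset$ and is closed under subsets. It is disjoint from $\mathfrak A$ because $\varepsilon<\log m$.

Suppose that $X,X'\notin\mathfrak C$ and $X\cap X'\in\mathfrak B$. Adding $[n]\setminus(X\cup X')$ to $X$ keeps the intersection and does not decrease $\ell_q(X)$. Then $q$ is bad for the resulting pair, a contradiction. Hence $\mathfrak C$ is $\mathfrak B$-exclusive, and $\Sigma_q$ is the required protocol. ∎

## V. Proof of Conversion from NSS to Strong SPIR

### A. Selecting a file by a sum

**Definition 6 (Selector).** A *selector* over $\mathbb F$ consists of:

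- finite sets $\mathcal V_1,\dots,\mathcal V_p$, with a compatibility relation between each two of them;
- for each $k$, a distribution $P_k$ on pairwise compatible tuples $v=(v_1,\dots,v_p)$;
- for each $i$ and $v_i\in\mathcal V_i$, a vector $s_i(v_i)\in\mathbb F^x$ that is linear in $(M,W)$, where $W$ is an independent uniform vector.

With $s(v)=\sum_i s_i(v_i)$, we require the following.

- **(S1)** Under $P_k$, the distribution of any $p-1$ components does not depend on $k$.
- **(S2)** If $P_k(v)>0$, then $s(v)$ determines $M_k$.
- **(S3)** If $v$ is pairwise compatible, the distribution of $s(v)$ given $M$ depends on at most one file.

Applying a selector to several blocks of the files, with the same $v$ and independent copies of $W$, gives a selector again.

**Lemma 3.** If $|\mathbb F|\ge f^p$, there is a selector with files in $\mathbb F^2$ and $x=3$ in which all pairs are compatible.

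*Proof.* Index the files by $\mathbb Z_f$. For each label $e\in\mathcal E=\mathbb Z_f^p$, choose a distinct $\alpha_e\in\mathbb F$ and an independent uniform $W_e\in\mathbb F$. Define the masked copy

$$Y_e=(0,M_{e_1+\dots+e_p})+W_e(1,\alpha_e,\alpha_e^2)\in\mathbb F^3.$$

Its first coordinate is $W_e$, so it determines the file $M_{e_1+\dots+e_p}$.

For $y\in\mathbb F^{\mathcal E}$, define the marginal $\mu_i(y)\in\mathbb F^{\mathbb Z_f}$ by $\mu_i(y)(c)=\sum_{e:e_i=c}y(e)$. Put

$$\mathcal V_i(c)=\{y:\ \mu_i(y)=\delta_c-\delta_0,\ \ \mu_l(y)=0\text{ for }l\ne i\},\qquad \mathcal V_i=\bigcup_c\mathcal V_i(c).$$

The set $\mathcal V_i(c)$ is nonempty. It contains $\delta_e-\delta_{\mathbf 0}$, where $e$ has $c$ in position $i$ and zeros elsewhere. Let $s_i(v_i)=\sum_ev_i(e)Y_e$, with $Y_{\mathbf 0}$ added when $i=1$. Then

$$s(v)=\sum_ey(e)Y_e,\qquad y=\delta_{\mathbf 0}+\sum_iv_i.$$

To sample from $P_k$, choose $e$ uniformly with $\sum_ie_i=k$. Then choose $v$ uniformly in $\prod_i\mathcal V_i(e_i)$ subject to $y=\delta_e$. This gives $s(v)=Y_e$, so (S2) holds.

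Fix $i$. For any choice of $v_l\in\mathcal V_l(e_l)$, $l\ne i$, the equation $y=\delta_e$ determines $v_i$. Taking marginals shows that this $v_i$ lies in $\mathcal V_i(e_i)$. So the sampling is well defined, and given $e$, the vectors $v_l$, $l\neq i$, are independent and uniform on $\mathcal V_l(e_l)$. Since $(e_l)_{l\ne i}$ is uniform for every $k$, (S1) holds.

Now let $v\in\prod_i\mathcal V_i$ be arbitrary. Every marginal of $y$ is a unit vector, so $y\ne0$. The support of $y$ cannot consist of exactly two labels: they would differ in some position $i$, and $\mu_i(y)$ would have two nonzero entries.

If the support has one label, then $s(v)$ involves one file. If it has at least three, the corresponding Vandermonde vectors span $\mathbb F^3$. Then $\sum_ey(e)W_e(1,\alpha_e,\alpha_e^2)$ is uniform, and $s(v)$ is independent of $M$. This proves (S3). ∎

**Lemma 4.** Over every field there is a selector with files in $\mathbb F$ and $x=1$.

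*Proof.* An element of $\mathcal V_i$ consists of a vector $y_i\in\mathbb F^f$ and matrices $H_{il}\in\mathbb F^{f\times f}$, $l\ne i$, with

$$\sum_{l\ne i}H_{il}=\operatorname{diag}(y_i)-y_iy_i^\top.\tag{2}$$

Elements of $\mathcal V_i$ and $\mathcal V_l$ are compatible if

$$H_{il}+H_{li}=y_iy_l^\top+y_ly_i^\top.\tag{3}$$

Let $s_i(v_i)=y_i^\top M$ and $y=\sum_iy_i$. Given (3) for all pairs, the sum of the equations (2) is equivalent to

$$yy^\top=\operatorname{diag}(y).\tag{4}$$

This forces $y$ to have at most one nonzero entry, which proves (S3).

Let $P_k$ be uniform on the pairwise compatible tuples with $y=\delta_k$. Then (S2) holds. Every pairwise compatible $(v_l)_{l\ne i}$, including the zero tuple, has exactly one extension to such a tuple. Indeed, $y=\delta_k$ determines $y_i$, and (3) determines each $H_{il}$. Equation (2) for $i$ then follows from the other equations (2), because $\delta_k$ satisfies (4). Thus $(v_l)_{l\ne i}$ is uniform on a set that does not depend on $k$, which proves (S1). ∎

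### B. From a selector to SPIR

**Protocol 1.** Take a selector and an $(\mathfrak A,\mathfrak C)$-CSNSS protocol $\Sigma$ with secrets in $\mathbb F^x$, where $\mathfrak C$ is $\mathfrak B$-exclusive.

- **Query.** The user draws $v$ from $P_k$ and sends $(v_i)_{i:\,j\notin B_i}$ to server $j$. The alphabet $\mathcal Q_j$ consists of all pairwise compatible tuples of this form.
- **Shared randomness.** The servers share $W$ and vectors $Z_1,\dots,Z_p\in\mathbb F^x$, uniform subject to $\sum_iZ_i=0$. For every $i$ and $w\in\mathcal V_i$ they also share an independent seed. It defines a sharing $S^{i,w}$ of the secret $s_i(w)+Z_i$ under $\Sigma$ pinned on $B_i$.
- **Answer.** In the *list version*, server $j$ returns $(S_j^{i,v_i})_{i:\,j\notin B_i}$, using the values $v_i$ in its own query. In the *sum version*, defined for linear $\Sigma$, it returns the sum of this list.

**Lemma 5.** In either version and for every $q$, either $D(q)$ is independent of $M$, or there is $v^*\in\prod_i\mathcal V_i$ such that $M\to s(v^*)\to D(q)$ is a Markov chain. If $\mathfrak C$ is $\mathfrak B^{(2)}$-exclusive, then $v^*$ can be taken pairwise compatible.

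*Proof.* The sums are functions of the lists, so we consider the lists. Let $T_{i,w}$ be the set of servers outside $B_i$ whose queries have the value $w$ in position $i$. The user receives exactly the restrictions $S^{i,w}_{T_{i,w}}$ for all $(i,w)$.

Call $(i,w)$ *open* if $B_i\cup T_{i,w}\notin\mathfrak C$. For $w\ne w'$,

$$(B_i\cup T_{i,w})\cap(B_i\cup T_{i,w'})=B_i.$$

By exclusiveness, each position $i$ has at most one open value.

If $(i,w)$ is not open, the distribution of the shares of $\Sigma$ on $B_i\cup T_{i,w}$ does not depend on the secret. This remains true after conditioning on the shares on $B_i$. Given $(M,W,Z)$, the sharings are independent. Hence the distribution of $D(q)$ given $(M,W,Z)$ depends only on the secrets $s_i(w)+Z_i$ of the open pairs.

If some position has no open value, these secrets involve at most $p-1$ of the $Z_i$, each once. They are then uniform and independent of $M$.

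Otherwise, let $v_i^*$ be the open value in position $i$. Given $(M,W)$, the $p$ secrets are uniform subject to having sum $s(v^*)$. This gives the Markov chain.

Finally, let $\mathfrak C$ be $\mathfrak B^{(2)}$-exclusive and $i\ne l$. The intersection of $B_i\cup T_{i,v_i^*}$ and $B_l\cup T_{l,v_l^*}$ is not contained in $B_i\cup B_l$. So some server $j$ lies in both $T_{i,v_i^*}$ and $T_{l,v_l^*}$. Its query contains $v_i^*$ and $v_l^*$, which are compatible by the definition of $\mathcal Q_j$. ∎

*Proof of Theorem 2.* A colluding set is contained in some $B_i$ and does not see $v_i$. Thus (S1) gives user secrecy.

For honest queries, the lists from $A\in\mathfrak A$ and the fixed pinned shares determine every $s_i(v_i)+Z_i$, and hence $s(v)$. In the sum version the pinned shares vanish. The answers are therefore $\sum_iS^{i,v_i}$, which is a share vector of $s(v)$. In both versions (S2) gives correctness.

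Suppose that all pairs are compatible or that $\mathfrak C$ is $\mathfrak B^{(2)}$-exclusive. Then Lemma 5 and (S3) give $\beta^*=0$. For $q$ honest for $k$, the one file on which the distribution of $D(q)$ depends must be $M_k$, by correctness. So the server secrecy of Definition 1 holds as well.

It remains to choose the parameters.

(a) Correctness and secrecy of a linear NSS protocol are rank conditions, so they survive an extension of the field. Extend it to have at least $f^p$ elements. Suppose that $\Sigma$ has $a$ secret symbols and $z$ share symbols in total. Use the sum version with three independent copies of $\Sigma$ and $a$ blocks of Lemma 3. The protocol is linear and has rate $2a/(3z)=2R/3$.

(b) Use the sum version with $\Sigma$ itself and $a$ blocks of Lemma 4. The rate is $a/z=R$.

(c) Fix a field with at least $f^p$ elements. Take $\lambda$ independent copies of $\Sigma$, and restrict their joint secret to a subset identified with $\mathbb F^{3a}$, with $a$ as large as possible. Use the list version with $a$ blocks of Lemma 3. Each server sends at most $p$ shares, so the rate is at least $2R/(3p)-o(1)$ as $\lambda\to\infty$. ∎

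*Proof of Corollary 2.* Given the NSS protocol, run the sum version with $\mathcal V_i=\mathbb F^f$, all pairs compatible, and $s_i(v_i)=\sum_kv_i(k)M_k$. The honest user draws a uniform additive sharing of $\delta_k$. Correctness and user secrecy follow as above. Lemma 5 does not use (S3), so the protocol is confining. For honest queries, $B_i\cup T_{i,v_i}=[n]$ for each $i$. Thus $s(v^*)=M_k$, which gives server secrecy.

Conversely, $\sum_ky_kM_k$ is independent of $M_k$ unless $y$ is a nonzero multiple of $\delta_k$. In a confining protocol, therefore, the answers to the tuple $q''$ of Lemma 2 are independent of at least one of the two files. So the conclusion of Lemma 2 holds with $\varepsilon=0$. The proof of Theorem 1 uses $\beta^*$ only through that conclusion. ∎

## VI. Proof of Equivalence with a Handshake

We prove Theorem 4 in four steps.

**Step 1: Upper bounds.** Omitting the handshake leaves a CSSPIR protocol. The protocol $\Sigma_q$ of Section IV then shows that $C_{\rm hs}\le C_{\rm NSS}(\mathfrak A,\mathfrak B)$.

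Suppose that $A\cap A'\in\mathfrak B$ for some $A,A'\in\mathfrak A$. By Lemma 1, there are tuples $q,q'$ honest for $1,2$ that agree on $A\cap A'$. The user sends $q$ on $A$ and $q'$ on $A'$. It can compute all the tokens of both sets, and it recovers $M_1$ and $M_2$. Hence $\beta^*\ge\log m$.

From now on, assume (1).

**Step 2: A protocol for honest queries.** Let $\varphi$ be the encoder of the given CSNSS protocol, with seed space $\mathcal U$. For each database value $\mathbf m\in\mathcal M^f$, the user chooses an independent uniform permutation $\pi_{\mathbf m}$ of $\mathcal U$. It sends server $j$ the table

$$F_j(\mathbf m,u)=\varphi_j(\mathbf m_k,\pi_{\mathbf m}(u)).$$

The server answers $F_j(M,U)$.

For fixed permutations and given $M$, the answers are a fresh sharing of $M_k$. This gives correctness and server secrecy. For $B\in\mathfrak B$, row $\mathbf m$ of $F_B$ is a uniformly random ordering of the multiset $\{\varphi_B(\mathbf m_k,u):u\in\mathcal U\}$. This multiset does not depend on the secret, and the rows are independent. This gives user secrecy.

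We use the same tables on $\lambda$ blocks of the files, with independent seeds. The rate remains $R$, and the queries do not depend on $\lambda$.

**Step 3: The handshake.** Encode $\omega=(k,(\pi_{\mathbf m})_{\mathbf m})$ as an element of a finite cyclic group. The user splits it uniformly as $\omega_1+\dots+\omega_p$ and appends $\omega_i$ to the query of every server outside $B_i$. A colluding set misses a summand, so user secrecy is kept. An honest tuple is now determined by $(\omega_1,\dots,\omega_p)$.

For $A\in\mathfrak A$, let $\mathcal H_A$ be the set of restrictions to $A$ of honest tuples. The tokens $\tau_j$ are independent and uniform on $\mathbb Z_{\lambda^2}$. For each triple $(A,a,j)$ with $a\in\mathcal H_A$ and $j\in A$, the seed $U'$ contains an independent additive sharing of $\tau_j$ among the members of $A$.

The hint of server $l$ consists of its summands for the triples with $l\in A$ and $a_l=q_l$, padded to a fixed length. If $q$ is honest, the triples $(A,q_A,j)$ reveal $\tau_A$. The hints have $O(\log\lambda)$ bits, so the rate tends to $R$.

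**Step 4: Arbitrary queries.** Fix $q$, and call $A\in\mathfrak A$ *consistent* if $q_A\in\mathcal H_A$. Let $J$ be the union of the consistent sets.

Let $A,A'$ be consistent, and take honest extensions of $q_A$ and $q_{A'}$. By (1), for every $i$ some server of $A\cap A'$ lies outside $B_i$. The two extensions therefore have the same $\omega_i$ for every $i$, so they are equal. Thus $q$ agrees on $J$ with a single tuple honest for some $k$. If $J=\emptyset$, choose any $k$.

For $j\notin J$, no authorized set containing $j$ is consistent. Every sharing of $\tau_j$ therefore lacks a summand, and the hints are independent of $\tau_j$. So the probability that some server outside $J$ answers is at most $n/\lambda^2$.

The seed $U'$ determines the hints and the set of answering servers. Whenever this set lies in $J$, Lemma 1 shows that the answers are independent of $M_{-k}$ given $M_k$. Since $U'$ is independent of $(M,U)$,

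$$I(M_{-k};\text{view}\mid M_k)\le I(M_{-k};\text{view}\mid M_k,U')\le\frac n{\lambda^2}(f-1)\lambda\log|\mathcal M|\longrightarrow0.\qquad∎$$

## VII. Examples

### A. Collusion patterns for which $2/3$ is optimal

Let $\mathfrak A=\{[n]\}$, $f\ge3$, and $K_i=[n]\setminus B_i$. Suppose that $\nu\ge2$ of the sets $K_i$ are pairwise disjoint, and that some set $K$ of $\nu$ servers meets every $K_i$. By König's theorem, this holds when the $K_i$ are the edges of a bipartite graph with matching number $\nu\ge2$. We claim that

$$E=E^{\rm lin}=\frac1\nu,\qquad C_1=C_1^{\rm lin}=\frac2{3\nu}.$$

The collection $\mathfrak C=\{X:K\not\subset X\}$ is $\mathfrak B$-exclusive. Additive sharing on $K$ realizes it at rate $1/\nu$. No higher NSS rate is possible, because each of the disjoint sets $K_i$ must hold shares of total size at least $\log m$.

Theorem 2(a) gives SPIR rate $2/(3\nu)$. By Theorem 3, any two of the disjoint sets $K_i$ have total answer size at least $3\log m$. Summing over the pairs shows that the download is at least $(3\nu/2)\log m$, which proves the claim.

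### B. Non-colluding servers with a general response pattern

Let $\mathfrak B$ consist of the sets of size at most one. Under (1), authorized sets have at least two members. Shamir's 2-out-of-$n$ protocol then gives SPIR rate $1/n$ for an honest user, and in the limit with a handshake. In one round, the problem is as hard as general perfect secret sharing.

**Corollary 3.** Let $(\Gamma,\Gamma^c)$ be a perfect access structure on a set $P$ of $h$ players. There is a response pattern on $n=2h+4$ non-colluding servers that satisfies (1) and for which, when $f>3^n$,

$$C_1\le C_{\rm NSS}(\Gamma,\Gamma^c),\qquad C_1^{\rm lin}\le C^{\rm lin}_{\rm NSS}(\Gamma,\Gamma^c).$$

*Proof.* Add two elements $a,b$ to $P$, and assign two servers to each element. Write $\langle X\rangle$ for the servers assigned to $X$. Let $\mathfrak A$ be generated by the sets

$$\langle G\cup\{a\}\rangle\quad(G\in\Gamma),\qquad \langle(P\setminus F)\cup\{b\}\rangle\quad(F\in\Gamma^c).$$

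Any two generators share the two servers of $a$, of $b$, or of an element of $G\setminus F$. So (1) holds.

Apply Theorem 1 to a strong protocol. For $F\in\Gamma^c$, the set $\langle F\cup\{a\}\rangle$ is disjoint from an authorized set, so it belongs to $\mathfrak C$. Pin the resulting NSS protocol on $\langle\{a\}\rangle$, and give each player of $P$ the shares of its two servers. This realizes $(\Gamma,\Gamma^c)$ at no smaller rate and preserves linearity. ∎

Beimel, Ben-Efraim, Padró and Tyomkin [19] give an infinite family of perfect access structures on $h$ players for which every linear protocol, with secrets of any dimension, has rate $h^{-\Omega(\log h)}$. The corresponding response patterns have $C_1^{\rm lin}\le n^{-\Omega(\log n)}$ for $f>3^n$. This capacity is positive by Theorem 2(a), since every access structure has a linear CSNSS protocol [13].

In the other direction, $p=n$ here. For every response pattern satisfying (1), Theorem 2(c) gives

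$$C_1\ge\frac2{3n}\,C_{\rm NSS}(\mathfrak A,2^{[n]}\setminus\mathfrak A).$$

Consequently, strong SPIR with non-colluding servers has rate $n^{-O(1)}$ for all such patterns and all $f$ if and only if perfect secret sharing has rate $n^{-O(1)}$ for all access structures. This statement includes nonlinear protocols.

## VIII. Conclusion

The relation between NSS and SPIR extends to a dishonest user. In one round with more than $3^n$ files, the forbidden sets must be enlarged to an exclusive collection, and the linear capacities then agree up to the optimal factor $3/2$. With a handshake and vanishing leakage, the capacities agree exactly under condition (1), without linearity.

Two questions remain. We do not know whether the one-round factor $3p/2$ for nonlinear NSS can be made constant. We also do not know whether our queries, which are large although independent of the file length, and our one-round seeds can be made as short as those of [1].

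## Appendix: Proof of Theorem 3

Put $X=B\setminus B'$ and $Y=B'\setminus B$, and let $d_X,d_Y$ be the sums of $\log|\mathcal D_j|$ over these sets. Choose $q^2$ honest for $2$. By Lemma 1, choose $q^1$ honest for $1$ that agrees with $q^2$ on $B'$, and $q^3$ honest for $3$ that agrees with $q^2$ on $B$. Define

$$G=D_{B\cap B'}(q^2),\quad V_0=D_X(q^1),\quad V_1=D_Y(q^2),\quad V_2=D_X(q^2),\quad V_3=D_Y(q^3).$$

For $k=1,2,3$, the triple $(G,V_{k-1},V_k)$ consists of the answers to $q^k$ on $B\cup B'$, so it determines $M_k$. Each pair $(G,V_i)$ is independent of $M$ by Lemma 1. Hence, if $(V,V')$ is $(V_{k-1},V_k)$ in either order,

$$H(V'\mid G,V,M_k)=H(V'\mid G,V)-\log m\le H(V')-\log m.\tag{5}$$

A dishonest user can obtain $O=(G,V_0,V_3)$ from one query tuple. Let $\kappa$ attain the minimum in Definition 2 for this tuple, and choose $k\in\{1,2,3\}\setminus\{\kappa\}$. The chain rule gives $I(M_k;O\mid M_{-k})\le\beta^*$. Therefore

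$$\log m-\beta^*\le H(M_k\mid O,M_{-k})\le H(V_1,V_2\mid O,M_{-k}).$$

Delete the $k$-th edge of the path $V_0,V_1,V_2,V_3$. Each of $V_1,V_2$ is still connected to an endpoint, and the files of the two remaining edges belong to $M_{-k}$. Applying (5) along these edges, starting from the endpoints, gives

$$H(V_1,V_2\mid O,M_{-k})\le d_X+d_Y-2\log m.$$

Thus $d_X+d_Y\ge3\log m-\beta^*$. ∎
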